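# Exact Stepsize Conditions for the Convergence of Proximal Average Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient methods based on the *proximal average* replace a composite regularizer by a surrogate that changes with the stepsize. Their objective values are well understood. We ask when their iterates converge, on convex problems with a smooth loss, Lipschitz regularizers and possibly many minimizers. Without acceleration and with exact gradients, a nonincreasing, nonsummable stepsize sequence gives convergence on every such problem if and only if $\eta_t=\mathcal O(1/\sqrt t)$. The classical square-summability condition can thus be weakened just enough to admit the standard schedule. For polyhedral regularizers, the exact condition is $\sum_t\eta_t^3<\infty$. With acceleration, it is $\eta_t=\mathcal O(1/t)$, provided that $(t+2)\eta_t$ is eventually monotone and $t^2\eta_t\to\infty$. This monotonicity cannot simply be dropped. We also give the exact additional condition for stochastic gradients.

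## 1 Introduction

Many learning problems minimize a smooth loss plus a composite regularizer $r=\sum_{k=1}^K w_kr_k$. In the overlapping group lasso and the graph-guided fused lasso, for example, the proximal step is easy for each $r_k$ but not for $r$. Yu [17] proposed averaging the $K$ easy steps. The result is the exact proximal step of a surrogate, the proximal average, whose error is proportional to the stepsize. Zhong and Kwok [20] let the stepsize $\eta_t$ decrease, so that this error vanishes, and obtained the accelerated stochastic algorithm PA-ASGD.

Their guarantees concern objective values, and assume that the iterates stay bounded in mean square. When the minimizer is not unique, two questions remain. Do the iterates stay bounded, and do they converge? Neither is obvious, because the algorithm works on a different surrogate in every iteration.

The usual analysis adds up the surrogate errors. It requires $\sum_t\eta_t^2<\infty$ without acceleration, and $\sum_t t\eta_t^2<\infty$ with it. However, the schedules that balance the optimization and surrogate errors are $\eta_t\asymp1/\sqrt t$ and $\eta_t\asymp1/t$, respectively. Both violate these requirements, and the second is the batch schedule proposed in [20].

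In this paper, we find conditions that are both necessary and sufficient (Table 1). The balanced schedules converge, and they lie exactly on the boundary. If a nonincreasing schedule exceeds them by any unbounded factor, there is a problem in the plane on which every iterate is a minimizer and yet the iterates tend to infinity.

Table 1: Conditions on nonincreasing stepsizes for convergence on every problem, with exact gradients.

| method | regularizers | also assumed | usual condition | exact condition |
|---|---|---|---|---|
| unaccelerated | Lipschitz | $\sum\eta_t=\infty$ | $\sum\eta_t^2<\infty$ | $\sup t\eta_t^2<\infty$ |
| unaccelerated | polyhedral | $\sum\eta_t=\infty$ | $\sum\eta_t^2<\infty$ | $\sum\eta_t^3<\infty$ |
| accelerated | Lipschitz | $t^2\eta_t\to\infty$; $(t+2)\eta_t$ eventually monotone | $\sum t\eta_t^2<\infty$ | $\sup t\eta_t<\infty$ |

Section 2 gives the setting and reviews earlier work. Section 3 states the results, Section 4 constructs the counterexamples, and Section 5 concludes. The convergence proofs are in the Appendix.

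**Notation.** We write $[a]_+=\max\{a,0\}$ and $\mathrm P^\eta_h(x)=\arg\min_y h(y)+\|y-x\|^2/(2\eta)$, where $\|\cdot\|$ is the Euclidean norm.

## 2 Background and Related Work

### 2.1 Problem Formulation

The problem is

$$\min_{x\in\mathbb R^d}\ \phi(x)\equiv f(x)+r(x),\qquad r=\sum_{k=1}^Kw_kr_k, \tag{1}$$

with $w_k>0$ and $\sum_kw_k=1$. We make three assumptions.

**A1** $f$ is convex, and $\nabla f$ is $L_f$-Lipschitz.

**A2** Each $r_k$ is convex and $L_{r_k}$-Lipschitz. The set $X^*$ of minimizers of $\phi$ is nonempty.

**A3** In iteration $t$, the gradient of $f$ is observed with an error $\epsilon_t$. Given the past, $\epsilon_t$ has mean zero and second moment at most $\sigma_t^2$.

Let $\phi^*=\min\phi$, $\bar L^2=\sum_kw_kL_{r_k}^2$ and $V=\bar L^2/2$. The set $X^*$ may be unbounded. Batch learning corresponds to $\sigma_t=0$, and growing mini-batches to decreasing $\sigma_t$.

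### 2.2 Proximal Average

For $\eta>0$, the proximal average [2, 17] is

$$\hat r_\eta(x)=\min\Big\{\sum_kw_k\Big(r_k(x+d_k)+\frac{\|d_k\|^2}{2\eta}\Big):\ \sum_kw_kd_k=0\Big\}. \tag{2}$$

It satisfies $\mathrm P^\eta_{\hat r_\eta}=\sum_kw_k\mathrm P^\eta_{r_k}$. We set $\hat r_0=r$ and treat the stepsize as a second variable:

$$\Phi(x,\eta)=f(x)+\hat r_\eta(x)-\phi^*.$$

**Lemma 1** *The following hold.*

* **(P1)** *$\Phi$ is jointly convex and lower semicontinuous on $\mathbb R^d\times[0,\infty)$.*
* **(P2)** *$\Phi(x,\eta)\ge-V\eta$ for all $x$, and $\Phi(x^*,\eta)\le0$ for all $x^*\in X^*$.*
* **(P3)** *$0\le\Phi(x,\eta')-\Phi(x,\eta)\le V(\eta-\eta')$ for $0\le\eta'\le\eta$.*

*Proof.* Taking $d_k=0$ gives $\hat r_\eta\le r$. The Lipschitz bounds give $\hat r_\eta\ge r-V\eta$, as in [17]. This proves (P2). Since $\|d\|^2/\eta$ is jointly convex, so is the partial minimum (2) on $\eta>0$. The two bounds extend convexity and continuity to $\eta=0$. Finally, $\hat r_\eta(x)$ is nonincreasing and convex in $\eta$, with slope at least $-V$ at zero. ∎

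### 2.3 Convergence of Iterates

Square-summable stepsizes have been the standard hypothesis for splitting with vanishing steps since Passty [13]. They are used for averaged resolvents [10] and for incremental proximal methods [3]. The summability hypothesis for forward-backward penalty schemes [1, 12] reduces to the same condition when the penalty is quadratic with weight $1/\eta_t$.

For accelerated methods on a fixed objective, Chambolle and Dossal [6] proved convergence of the iterates under slightly increased damping. The critical case was settled by Jang and Ryu [9] and by Boţ, Fadili and Nguyen [5]. There are extensions to augmented Lagrangian methods [8], which maintain dual variables.

For accelerated methods on a changing surrogate, Tran-Dinh [15] and Boţ and Böhm [4] obtain $\mathcal O(1/T)$ objective error with a smoothing parameter of order $1/t$. The closest result on iterates that we know is due to Wu and Bian [16]. They prove convergence for a parameter of order $1/(t\log^\theta t)$, with $\theta\in(1/2,1]$, at the rate $o(\log^\theta T/T)$. The logarithm makes the accumulated error summable. We are not aware of earlier necessary and sufficient conditions for methods based on the proximal average.

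## 3 Convergence of the Iterates

### 3.1 Algorithms

Figure 1 shows the two methods. With $\alpha_t=1$ we have $x_t=y_{t-1}$ and $z_t=y_t$. This is PA-PG [17], here with varying stepsizes. With $\alpha_t=2/(t+2)$ we obtain PA-ASGD [20] for general convex problems with a smooth loss.

Figure 1: PA-PG ($\alpha_t=1$) and PA-ASGD ($\alpha_t=2/(t+2)$).

> Start from $y_{-1}=z_{-1}$. For $t=0,1,\dots$:
>
> 1. $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$;
> 2. $y_t=\sum_kw_k\mathrm P^{\eta_t}_{r_k}\big(x_t-\eta_t(\nabla f(x_t)+\epsilon_t)\big)$;
> 3. $z_t=z_{t-1}+(y_t-x_t)/\alpha_t$.

In both cases $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$. For PA-ASGD, this gives

$$(t+1)(t+2)\,y_t=\sum_{i=0}^t2(i+1)z_i,\qquad x_{t+1}=y_t+\frac{t}{t+3}(y_t-y_{t-1}). \tag{3}$$

**Definition 1** *Fix deterministic sequences $\eta_t>0$ and $\sigma_t\ge0$. A method is* universally convergent *if $y_t$ converges almost surely to a point of $X^*$, for every dimension, starting point, problem and noise satisfying A1–A3.*

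### 3.2 Discussion

The usual proof compares each iterate with a fixed minimizer $x^*$. Since $x^*$ need not minimize the surrogate, the squared distance to $x^*$ can grow by order $\bar L^2\eta_t^2/\alpha_t$ in iteration $t$.

Joint convexity limits how often this can happen. Suppose that an iterate $y_i$ has $\Phi(y_i,\eta_i)=b\eta_i$ with $b<0$. Then $\Phi(u,\eta)\le b\eta$ on the whole segment from $(y_i,\eta_i)$ to $(x^*,0)$. A good iterate therefore supplies a good comparison point for every smaller stepsize. For PA-PG, we charge each increase in distance to an improvement of $b$. By (P2), the total improvement is at most $V$.

Three ingredients come from earlier work. Comparison points that mix a minimizer with past iterates are used by Zamani and Glineur [18] for the subgradient method. Convexity in the smoothing parameter underlies the rates in [15]. Subtracting the potentials of two minimizers is the device of [5, 9]. The main new step is a rule that selects and weights past iterates according to their surrogate values, and works for arbitrary nonincreasing stepsizes.

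### 3.3 Convergence Analysis

#### 3.3.1 Without Acceleration

**Theorem 1** *Let $\{\eta_t\}$ be nonincreasing. PA-PG is universally convergent if and only if*

$$\sum_t\eta_t=\infty,\qquad\sup_t\,t\eta_t^2<\infty,\qquad\sum_t\eta_t^2\sigma_t^2<\infty. \tag{4}$$

Square summability ordinarily controls both the gradient noise and the splitting error. Theorem 1 shows that only the noise needs it. For example, $\eta_t=c/\sqrt{t+1}$ converges with exact gradients, and also with $\sigma_t^2=\mathcal O(1/\log^2t)$. Apart from monotonicity, no regularity is required, so step-decay schedules are covered.

The middle condition has a finite-time form. Define

$$S_T=\sum_{t=0}^T\eta_t,\qquad\Gamma_T=\max_{t\le T}\eta_tS_t.$$

For nonincreasing stepsizes, $\Gamma_T\le\sum_{t\le T}\eta_t^2$. Moreover, $\Gamma_T$ lies between $\max_{t\le T}(t+1)\eta_t^2$ and twice this number.

**Theorem 2** *Let the gradients be exact, and let $\{\eta_t\}$ be nonincreasing with $\eta_0L_f\le1$. For $x^*\in X^*$ and $D=\|y_{-1}-x^*\|$, PA-PG satisfies*

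$$\|y_T-x^*\|^2\le D^2+4\bar L^2\Gamma_T,\qquad\phi(y_T)-\phi^*\le\frac{D^2+5\bar L^2\Gamma_T}{S_T}. \tag{5}$$

*For every such schedule and every $T$, there is a problem in $\mathbb R^2$ with $f=0$, $\bar L=1$, $D=0$ and $\|y_T-x^*\|^2\ge\Gamma_T/4$.*

Thus $\bar L^2\Gamma_T$ is, up to constants, the worst squared drift away from a minimizer. The subgradient method has no such bound. On $\max\{0,x_1,\dots,x_{T+1}\}$, started at the origin, it may choose a new coordinate in each iteration and reach squared distance $\sum_{t\le T}\eta_t^2$.

With $\eta_t=c/\sqrt{t+1}$, (5) also gives an $\mathcal O(1/\sqrt T)$ rate for the last iterate, without a bounded domain. With this schedule, the last iterate of the subgradient method loses a factor $\log T$ in the worst case [7].

Polyhedral regularizers, such as the graph-guided fused lasso and the $\ell_\infty$ overlapping group lasso, allow larger stepsizes.

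**Theorem 3** *Let $\{\eta_t\}$ be nonincreasing, and restrict Definition 1 to polyhedral $r_k$'s. PA-PG is then universally convergent if and only if*

$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^3<\infty,\qquad\sum_t\eta_t^2\sigma_t^2<\infty.$$

The sufficiency in Theorem 1 extends to other jointly convex surrogates.

**Corollary 1** *Let $\{\eta_t\}$ be nonincreasing, with $\sum_t\eta_t=\infty$ and $\sup_tt\eta_t^2<\infty$. Let $f$ satisfy A1, and let $h$ be closed, proper and convex. Each iteration below converges to a solution of its problem, if one exists.*

1. *Alternating proximal steps for $\min r_1+h$, with $r_1$ convex and Lipschitz:*
$$y_t=\mathrm P_h^{\eta_t}\big(\mathrm P_{r_1}^{\eta_t}(y_{t-1})\big).$$
2. *Nesterov smoothing [11] for $\min f+g_0+h$:*
$$y_t=\mathrm P_h^{\eta_t}\big(y_{t-1}-\eta_t\nabla(f+g_{\kappa\eta_t})(y_{t-1})\big).$$
*Here $g_\gamma(x)=\max_{v\in\Omega}\langle Ax,v\rangle-Q(v)-\frac\gamma2\|v\|^2$, the set $\Omega$ is compact and convex, $Q$ is continuous and convex, and $\kappa>\|A\|^2$.*
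3. *The penalty scheme for $\min\{f(x)+h(x):Ax=0\}$, where $\|A\|<1$ and a Lagrange multiplier exists:*
$$y_t=\mathrm P_h^{\eta_t}\big((I-A^TA)y_{t-1}-\eta_t\nabla f(y_{t-1})\big).$$

The third case includes proximal decentralized gradient descent [19] with a symmetric positive definite mixing matrix $I-A^TA$.

#### 3.3.2 With Acceleration

**Theorem 4** *Let $\{\eta_t\}$ be nonincreasing. Assume that $t^2\eta_t\to\infty$ and that $(t+2)\eta_t$ is eventually monotone. PA-ASGD is universally convergent if and only if*

$$\sup_t\,t\eta_t<\infty,\qquad\sum_tt^2\eta_t^2\sigma_t^2<\infty. \tag{6}$$

*In that case, almost surely, $\{z_t\}$ is bounded and $\phi(y_T)-\phi^*=\mathcal O(1/(T^2\eta_T))$.*

The batch schedule of [20] is $\eta_t=(L_f+\tilde b(t+2)/2)^{-1}$, for which $(t+2)\eta_t$ is nondecreasing and bounded. Its iterates therefore converge, and its objective error is $\mathcal O(1/T)$. The boundedness assumed in [20] holds automatically here, and the logarithmic adjustment of [16] is unnecessary.

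The stochastic schedule of [20] has $\eta_t\asymp t^{-3/2}$. It is universally convergent exactly when $\sum_t\sigma_t^2/t<\infty$. A fixed noise level narrowly fails this test, while mini-batches of size $\log^2t$ pass it.

Unlike PA-PG, the accelerated method is sensitive to small irregularities in the schedule.

**Proposition 1** *For every $c>0$ and $\varepsilon\in(0,1/4]$, there are nonincreasing stepsizes with $(1-\varepsilon)c\le(t+2)\eta_t\le c$, and a piecewise linear problem on $\mathbb R$, for which the iterates of PA-ASGD with exact gradients do not converge.*

## 4 Counterexamples

This section proves all the necessity claims, the lower bound in Theorem 2, and Proposition 1.

Two of the conditions are elementary. If $\sum_t\eta_t<\infty$, then PA-PG started at $0$ cannot reach the minimizer of $|x-m|$ for $m>\sum_t\eta_t$. For the noise conditions, take $f=r=0$ on $\mathbb R$ with independent $\epsilon_t\sim\mathcal N(0,\sigma_t^2)$. Then $y_T$ is Gaussian, and the coefficient of $\epsilon_t$ in $y_T$ tends to $-\eta_t/\alpha_t$ as $T\to\infty$. If $\sum_t(\eta_t\sigma_t/\alpha_t)^2=\infty$, the variance of $y_T$ tends to infinity, and $y_T$ cannot converge.

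In the rest of this section, the gradients are exact and the stepsizes are nonincreasing.

### 4.1 Setup

Let $\psi(a,s)\ge0$ be convex and Lipschitz on $\mathbb R^2$. Assume that it is $\frac12$-Lipschitz in $s$, and nondecreasing in $s$ for $s\ge0$. Take $f=0$, $w_1=w_2=\frac12$, and

$$r_1(a,s)=\psi(a,s)-s,\qquad r_2(a,s)=r_1(a,-s).$$

Then $\phi(a,s)=\frac12(\psi(a,s)+\psi(a,-s))$. Start at the origin. By symmetry, all iterates lie on the axis $s=0$, and we identify them with their first coordinates.

Write $\mathrm P^{\eta_t}_{r_1}(x_t,0)=(y_t,s_t)$. The optimality condition of this step gives

$$\frac{\eta_t}2\le s_t\le\eta_t,\qquad z_t=z_{t-1}+\frac{\eta_t}{\alpha_t}F_t, \tag{7}$$

where $-F_t$ is a subgradient of $\psi(\cdot,s_t)$ at $y_t$.

**Lemma 2** *Let $T_j\to\infty$. Suppose that $F_t\ge\delta_j$ for $T_j/2\le t\le T_j$, and that $\delta_jT_j\eta_{T_j}/\alpha_{T_j}\to\infty$. Then $\{y_t\}$ is unbounded. The same holds with $-F_t$ in place of $F_t$.*

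*Proof.* On the $j$th window, each increment of $z_t$ is at least $\delta_j\eta_{T_j}/(2\alpha_{T_j})$. The values of $z_t$ on the last third of the window therefore exceed those on the first third by an amount that tends to infinity. For PA-PG, $y_t=z_t$. For PA-ASGD, (3) bounds a weighted mean of $z_t$ over each third by a constant times $\sup_t|y_t|$. The proof for $-F_t$ is the same. ∎

### 4.2 Escape Along the Solution Set

Suppose that the supremum in (4) or (6) is infinite. In both cases, $\sup_tt\eta_t^2/\alpha_t=\infty$. Choose $T_1<T_2<\cdots$ with

$$T_j\eta_{T_j}^2/\alpha_{T_j}\ge4^j, \tag{8}$$

and let

$$\psi(a,s)=\sum_{j\ge1}2^{-j-1}[s-\tau_ja]_+,\qquad\tau_j=\frac{\eta_{T_j}}{4j}.$$

Since $\tau_j\to0$, we have $X^*=[0,\infty)\times\{0\}$. Also $F_t\ge0$, so $z_t$ and $y_t$ are nondecreasing. In particular, every iterate is a minimizer.

Suppose that $y_t\le M$ for all $t$. For $j\ge M$ and $t\le T_j$, (7) gives $\tau_jy_t\le\eta_{T_j}/4<s_t$. The $j$th hinge is then active, and so $F_t\ge2^{-j-1}\tau_j$. By (8) and Lemma 2, $\{y_t\}$ is unbounded, a contradiction. Hence $y_t\to\infty$. This completes the necessity in Theorems 1 and 4.

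**Ordinary norms.** For polynomial schedules, an $\ell_p$ norm suffices. Take $\psi=\frac12(\|(a,s)\|_p-a)$ with $p>1$. Again $F_t\ge0$. While $0\le y_t\le M$, (7) gives $F_t\ge c_M\eta_t^p$ for some $c_M>0$. So $y_t\to\infty$ whenever $\sup_tt\eta_t^{1+p}/\alpha_t=\infty$. Taking $p$ close to $1$ covers $\eta_t\asymp t^{-q}$ for any $q<1/2$ (PA-PG) or $q<1$ (PA-ASGD).

**Lower bound in Theorem 2.** Let $i\le T$ attain the maximum in $\Gamma_T$. Take $\psi=\frac12[s-\tau a]_+$ with $\tau=\sqrt{\eta_i/S_i}\le1$, so that $\bar L=1$ and the origin is a minimizer. If $y_i<\eta_i/(2\tau)$, the hinge is active at all times up to $i$. Then $y_i=\tau S_i/2=\eta_i/(2\tau)$, a contradiction. Therefore $y_T\ge y_i\ge\eta_i/(2\tau)=\sqrt{\Gamma_T}/2$.

### 4.3 Compact Solution Sets

Compactness of $X^*$ does not restore convergence. Assume also that $\eta_t\to0$, and now put $\tau_j=\eta_{T_j}/4$. Choose the $T_j$'s successively, so that (8) holds and $\eta_t<\tau_{j-1}/2$ for all $t\ge T_j/2$ and $j\ge2$. Then $\tau_j\le\tau_{j-1}/8$. Let

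$$\psi(a,s)=\sum_{j\ge1}2^{-j-1}\big[s-\tau_j(1+(-1)^ja)\big]_+,$$

for which $X^*=[-1,1]\times\{0\}$.

Suppose that $y_t$ converges to a limit that is at most $0$. For a large even $j$ and $T_j/2\le t\le T_j$, we have $y_t\le1/2$, and the hinges behave as follows.

* Hinge $j$ is active, since $\tau_j(1+y_t)\le\frac38\eta_{T_j}<s_t$. It contributes $2^{-j-1}\tau_j$ to $F_t$.
* Each odd hinge $i<j$ is inactive, since $\tau_i(1-y_t)\ge\tau_{j-1}/2>s_t$.
* Each even hinge $i<j$ contributes a nonnegative amount.
* The hinges $i>j$ together contribute at most $2^{-j-1}\tau_j/8$ in absolute value.

Thus $F_t\ge2^{-j-2}\tau_j$, and Lemma 2 contradicts convergence. If the limit is positive, use odd $j$ and reverse the signs.

### 4.4 Polyhedral Regularizers

Let $H(\rho)=\rho^2/2$ for $\rho\le1$, and $H(\rho)=\rho-1/2$ otherwise. Take equal weights and

$$f(a,s)=\frac{H(\|(a+1,s)\|)-a}{\eta_0},\qquad r_1=3|s|,\qquad r_2=-s.$$

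Then $X^*=[0,\infty)\times\{0\}$. Run PA-PG from the origin, and write $y_t=(a_t,s_t)$ and $\rho_t=\|(a_t+1,s_t)\|$.

If $a_{t-1},s_{t-1}\ge0$, the gradient step gives the second coordinate $\tilde s=s_{t-1}(1-\eta_t/(\eta_0\rho_{t-1}))\ge0$. By induction,

$$s_t=\frac{[\tilde s-3\eta_t]_++\tilde s+\eta_t}{2}\ge\frac{\eta_t}2,\qquad a_t-a_{t-1}=\frac{\eta_t}{\eta_0}\Big(1-\frac{a_{t-1}+1}{\rho_{t-1}}\Big)\ge0.$$

If $\{a_t\}$ is bounded, then for $t\ge1$ its increments are at least a positive constant times $\eta_t\eta_{t-1}^2\ge\eta_t^3$. Hence $\sum_t\eta_t^3=\infty$ forces $a_t\to\infty$. This completes the necessity in Theorem 3.

### 4.5 Irregular Schedules

We now prove Proposition 1. Put $\bar\eta_t=c/(t+2)$ and $\ell=\varepsilon c/15$. Take $f=0$, equal weights, $r_1(x)=x+2[x-\ell]_+$ and $r_2(x)=r_1(-x)$. Step 2 of Figure 1 becomes

$$y_t=x_t-\tfrac12\operatorname{sign}(x_t)\min\big\{[\,|x_t|-\ell-\eta_t]_+,\ 2\eta_t\big\}.$$

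The iterate moves freely between two walls at $\pm(\ell+\eta_t)$. A sudden decrease of the stepsize moves the walls inward, and we use this to push the iterate back and forth.

Call $t$ a *contact* if $\eta_{t-1}=\bar\eta_{t-1}$ and, after reflecting the line if necessary,

$$0\le x_t-\ell-\bar\eta_t\le5\ell/t,\qquad x_t-y_{t-1}=m\ell/t\ \text{ for some }m\in[0,4].$$

Choose a large $t_1$, start at $\ell+\bar\eta_{t_1}$, and use the stepsizes $\bar\eta_t$ before time $t_1$. The iterate does not move, so $t_1$ is a contact. Below, the $o(1)$ terms refer to $t\to\infty$ and are uniform over contacts.

At a contact $t$, choose $\eta_t$ so that $x_t-\ell-\eta_t=14\ell/t$. Then

$$(1-\varepsilon)\bar\eta_t\le\eta_t\le\bar\eta_t-9\ell/t.$$

Until the next contact, use $\eta_i=\min\{\eta_t,\bar\eta_i\}$. This equals $\eta_t$ for $i\le t+2$, and equals $\bar\eta_i$ for $i\ge1.4t$.

Measure positions from the wall $\ell+\eta_t$, in units of $\ell/t$. By (3), the points $y_{t-1},y_t,x_{t+1},y_{t+1},x_{t+2}$ are at

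$$14-m,\qquad7,\qquad m+o(1),\qquad m/2+o(1),\qquad m-7+o(1).$$

The iterate therefore leaves the wall with speed $(v+o(1))\ell/t$, where $v=7-m/2\in[5,7]$. The wall moves by only $\mathcal O(t^{-2})$ per iteration, and does not catch it.

By (3), the speed in free flight at time $i$ is $(v+o(1))\ell t^2/i^3$. The distance covered by time $\rho t$ is thus $v\ell(1-\rho^{-2})/2+o(1)$. So $x_i$ first reaches the opposite wall at a time $t'=\rho t$ with $\rho^{-2}=1-4/v+o(1)$, which gives $1.5<\rho<2.3$.

The speed at that time is $(v-4+o(1))\ell/t'$, where $v-4\in[1,3]$. The overshoot is at most one step, up to $\mathcal O(t^{-2})$. Hence $t'$ is a contact. By induction, contacts alternate between the walls forever, and both $\ell$ and $-\ell$ are cluster points. ∎

## 5 Conclusion

We characterized the nonincreasing stepsizes for which the unaccelerated proximal average method converges on every convex problem with a smooth loss, Lipschitz regularizers and a minimizer. We did the same for the accelerated method within a class of regular schedules. In both cases, the schedule that balances the optimization and surrogate errors lies on the boundary, and it converges. A characterization for irregular accelerated schedules remains open. By Proposition 1, it cannot depend only on the order of magnitude of $\eta_t$.

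## References

[1] H. Attouch, M.-O. Czarnecki, and J. Peypouquet. Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. *SIAM Journal on Optimization*, 21(4):1251–1274, 2011.

[2] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang. The proximal average: Basic theory. *SIAM Journal on Optimization*, 19(2):766–785, 2008.

[3] D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. *Mathematical Programming*, 129(2):163–195, 2011.

[4] R. I. Boţ and A. Böhm. Variable smoothing for convex optimization problems using stochastic gradients. *Journal of Scientific Computing*, 85:33, 2020.

[5] R. I. Boţ, J. Fadili, and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.

[6] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166(3):968–982, 2015.

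[7] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *Conference on Learning Theory*, 2019.

[8] X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang. Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization. arXiv:2605.19467, 2026.

[9] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. Preprint, 2025.

[10] N. Lehdili and B. Lemaire. The barycentric proximal method. *Communications on Applied Nonlinear Analysis*, 6:29–47, 1999.

[11] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[12] N. Noun and J. Peypouquet. Forward-backward penalty scheme for constrained convex minimization without inf-compactness. *Journal of Optimization Theory and Applications*, 158(3):787–795, 2013.

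[13] G. B. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *Journal of Mathematical Analysis and Applications*, 72(2):383–390, 1979.

[14] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257, 1971.

[15] Q. Tran-Dinh. Adaptive smoothing algorithms for nonsmooth composite convex minimization. *Computational Optimization and Applications*, 66(3):425–451, 2017.

[16] F. Wu and W. Bian. Smoothing accelerated proximal gradient method with fast convergence rate for nonsmooth convex optimization beyond differentiability. *Journal of Optimization Theory and Applications*, 197:539–572, 2023.

[17] Y. Yu. Better approximation and faster algorithm using the proximal average. In *Advances in Neural Information Processing Systems 26*, 2013.

[18] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

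[19] J. Zeng and W. Yin. On nonconvex decentralized gradient descent. *IEEE Transactions on Signal Processing*, 66(11):2834–2848, 2018.

[20] L. W. Zhong and J. T. Kwok. Accelerated stochastic gradient method for composite regularization. In *Proceedings of the 17th International Conference on Artificial Intelligence and Statistics*, 2014.

## Appendix: Convergence Proofs

### A.1 Preliminaries

Write $\Phi_t=\Phi(y_t,\eta_t)$ and

$$e_t(u)=2\eta_t\langle\epsilon_t,u-x_t\rangle+2\eta_t^2\|\epsilon_t\|^2.$$

If $u$ is determined before iteration $t$, the conditional mean of $e_t(u)$ is at most $2\eta_t^2\sigma_t^2$.

**Lemma 3** *If $\eta_tL_f\le1/2$, or if $\epsilon_t=0$ and $\eta_tL_f\le1$, then for all $u$,*

$$\|y_t-u\|^2\le\|x_t-u\|^2+2\eta_t\big(\Phi(u,\eta_t)-\Phi_t\big)+e_t(u). \tag{9}$$

*Proof.* The point $y_t$ minimizes the $1/\eta_t$-strongly convex function

$$\hat r_{\eta_t}(y)+\langle\nabla f(x_t)+\epsilon_t,y\rangle+\|y-x_t\|^2/(2\eta_t).$$

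Also, $f(y_t)\le f(u)+\langle\nabla f(x_t),y_t-u\rangle+\frac{L_f}2\|y_t-x_t\|^2$. Together, these give (9) with $e_t(u)$ replaced by

$$2\eta_t\langle\epsilon_t,u-y_t\rangle-(1-\eta_tL_f)\|y_t-x_t\|^2.$$

By Young's inequality, this is at most $e_t(u)$. ∎

We also use two standard facts.

**(F1)** Let $X_t,Y_t\ge0$ be adapted, and let $\beta_t,\gamma_t\ge0$ be deterministic and summable. If

$$\mathbb E[X_{t+1}+Y_{t+1}\mid\mathcal F_t]\le(1+\beta_t)X_t+\gamma_t,$$

then almost surely $X_t$ converges and $\sum_tY_t<\infty$. This is the Robbins–Siegmund theorem [14], applied to $X_t+\sum_{i\le t}Y_i$.

**(F2)** Let $\Pi$ be the projection onto the affine hull of $X^*$, and fix finitely many points of $X^*$ that span this hull. Suppose that $\|v_t-x^*\|^2+\theta_t$ converges for each of these points $x^*$, where $\theta_t$ does not depend on $x^*$. Then $\Pi v_t$ converges. This follows by subtracting the sequences in pairs.

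### A.2 A Potential for PA-PG

Let $\{\eta_t\}$ be nonincreasing. Suppose that (9) and $\eta_tS_t\le\Gamma$ hold at all times considered.

**The anchor.** We maintain a point $q_t$, a level $\lambda_t>\eta_t$ and a number $b_t\in[-V,0]$ such that

$$\Phi(q_t,\lambda_t)\le b_t\lambda_t. \tag{10}$$

Start with any $q_0\in X^*$, any $\lambda_0>\eta_0$, and $b_0=0$. Define

$$\nu_t=\frac{\eta_t}{\lambda_t-\eta_t},\qquad\mu_t=\begin{cases}\eta_t^2/\Gamma&\text{if }\Phi_t<b_t\eta_t,\\0&\text{otherwise,}\end{cases}\qquad\nu_t'=\nu_t+\mu_t,$$

and update

$$(q_{t+1},\lambda_{t+1})=\frac{\nu_t(q_t,\lambda_t)+\mu_t(y_t,\eta_t)}{\nu_t'},\qquad b_{t+1}=\frac{(1+\nu_t)b_t+\mu_t\Phi_t/\eta_t}{1+\nu_t'}.$$

Since $\nu_t\lambda_t=(1+\nu_t)\eta_t$, we have $\nu_t'\lambda_{t+1}=(1+\nu_t')\eta_t$. In particular, $\lambda_{t+1}>\eta_t\ge\eta_{t+1}$. By (P1),

$$\Phi(q_{t+1},\lambda_{t+1})\le\frac{\nu_t\lambda_tb_t+\mu_t\Phi_t}{\nu_t'}=b_{t+1}\lambda_{t+1},$$

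so (10) is preserved. By (P2) and the choice of $\mu_t$, we have $-V\le b_{t+1}\le b_t$.

**The weight is bounded.** As $\lambda_{t+1}-\eta_{t+1}\ge\lambda_{t+1}-\eta_t=\eta_t/\nu_t'$,

$$\frac{\nu_{t+1}}{\eta_{t+1}}\le\frac{\nu_t'}{\eta_t}\le\frac{\nu_t}{\eta_t}+\frac{\eta_t}\Gamma.$$

Consequently,

$$\nu_{t+1}\le\nu_t'\le\eta_t\Big(\frac{\nu_0}{\eta_0}+\frac{S_t}\Gamma\Big)\le\nu_0+1. \tag{11}$$

**One iteration.** For $x^*\in X^*$, put

$$G_t(y)=\|y-x^*\|^2+\nu_t\|y-q_t\|^2,\qquad u_t=\frac{x^*+\nu_tq_t}{1+\nu_t}.$$

The pair $(u_t,\eta_t)$ is a convex combination of $(x^*,0)$ and $(q_t,\lambda_t)$. By (10), $\Phi(u_t,\eta_t)\le b_t\eta_t$. Moreover, $G_t(y)-(1+\nu_t)\|y-u_t\|^2$ does not depend on $y$. Applying (9) with $u=u_t$ and $x_t=y_{t-1}$ gives

$$G_t(y_t)\le G_t(y_{t-1})+2(1+\nu_t)\eta_t(b_t\eta_t-\Phi_t)+(1+\nu_t)e_t(u_t). \tag{12}$$

Let $C=2(2+\nu_0)^2$. We bound the middle term of (12) in two cases.

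* If $\mu_t>0$, then $\Phi_t<0$ and $\eta_t(b_t\eta_t-\Phi_t)=\Gamma(1+\nu_t')(b_t-b_{t+1})$. By (11), the middle term is at most $C\Gamma(b_t-b_{t+1})$.
* If $\mu_t=0$, then $b_{t+1}=b_t$ and $\Phi_t-b_t\eta_t\ge[\Phi_t]_+$. The middle term is at most $-2\eta_t[\Phi_t]_+$.

Next, $y_t-q_{t+1}=(\nu_t/\nu_t')(y_t-q_t)$ and $\nu_{t+1}\le\nu_t'$, so $G_{t+1}(y_t)\le G_t(y_t)$. Therefore the potential

$$E_t=G_t(y_{t-1})+C\Gamma(b_t+V)\ \ge\ \|y_{t-1}-x^*\|^2$$

satisfies

$$E_{t+1}+2\eta_t[\Phi_t]_+\le E_t+(1+\nu_t)e_t(u_t). \tag{13}$$

The quantities $q_t,\nu_t,b_t$ are determined before iteration $t$, and they do not depend on $x^*$.

### A.3 Sufficiency in Theorem 1

By (4), $\eta_t\to0$. After discarding finitely many iterations, we may assume that $\eta_0L_f\le1/2$. Also, $\Gamma=\sup_t\eta_tS_t$ is finite. Applying (F1) and (F2) to (13) shows that, almost surely,

$$\{y_t\}\text{ is bounded},\qquad\Pi y_t\text{ converges to some }x^\infty,\qquad\sum_t\eta_t[\Phi_t]_+<\infty. \tag{14}$$

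As $\sum_t\eta_t=\infty$, there is a subsequence along which $[\Phi_t]_+\to0$. Let $J$ consist of this subsequence and all $t$ with $\Phi_t\le0$. By lower semicontinuity, every cluster point of $\{y_t\}_{t\in J}$ lies in $X^*$, and hence equals $x^\infty$. Thus $x^\infty\in X^*$, and $y_t\to x^\infty$ along $J$.

For $t\notin J$ we have $\Phi_t>0$. Then (9) and (P2) give

$$\|y_t-x^\infty\|^2\le\|y_{t-1}-x^\infty\|^2+e_t(x^\infty). \tag{15}$$

The series $\sum_te_t(x^\infty)$ converges almost surely. Indeed, $\sum_t\eta_t^2\|\epsilon_t\|^2$ has finite mean. The martingale series $\sum_t\eta_t\epsilon_t$ and $\sum_t\eta_t\langle\epsilon_t,y_{t-1}\rangle$ have almost surely summable conditional variances, by (4) and (14).

Summing (15) from the last element of $J$ before $t$ now shows that $y_t\to x^\infty$ along the whole sequence. ∎

### A.4 Upper Bounds in Theorem 2

Take $\Gamma=\Gamma_T$ and sum (13). Letting $\lambda_0\to\infty$ gives $\nu_0\to0$ and $C\to8$, so

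$$\|y_T-x^*\|^2+2\sum_{t\le T}\eta_t[\Phi_t]_+\le D^2+8V\Gamma_T.$$

This proves the first bound in (5).

By (9) with $u=y_{t-1}$ and by (P3), the sequence $\Phi_t+V\eta_t$ is nonincreasing. It also dominates $\phi(y_t)-\phi^*$. Let $I=\{t\le T:S_t\ge S_T/2\}$. Then $\sum_{t\in I}\eta_t\ge S_T/2$, and $\eta_t\le2\Gamma_T/S_T$ on $I$. Averaging over $I$ with weights $\eta_t$ gives

$$\phi(y_T)-\phi^*\le\frac{D^2+8V\Gamma_T}{S_T}+\frac{2V\Gamma_T}{S_T},$$

which is the second bound. ∎

### A.5 Sufficiency in Theorem 3

Fix $x^*\in X^*$, and let $h_k$ be the directional derivative of $r_k$ at $x^*$. Since $r_k$ is polyhedral, $r_k(x^*+u)\ge r_k(x^*)+h_k(u)$, with equality for small $u$. Consider

$$\min\Big\{\langle\nabla f(x^*),p\rangle+\sum_kw_k\big(h_k(p+d_k)+\tfrac12\|d_k\|^2\big):\ p\in\mathbb R^d,\ \sum_kw_kd_k=0\Big\}.$$

With epigraph variables, this is a convex quadratic program. By the optimality of $x^*$ and the Lipschitz bounds, it is bounded below by $-V$. It therefore attains its minimum $-V^*\le0$ at some $(p,\{d_k\})$.

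Scaling the variables by $\eta$ in (2) gives $\Phi(x,\eta)\ge-V^*\eta$ for all $x$. For small $\eta$, it also gives

$$\Phi(x^*+\eta p,\eta)\le-V^*\eta+\tfrac12L_f\|p\|^2\eta^2.$$

In particular, $\Phi_t+V^*\eta_t\ge[\Phi_t]_+$. Put $u_t=x^*+\eta_tp$ and $\delta_t=\eta_{t-1}-\eta_t$. For large $t$, (9) and Young's inequality yield

$$\|y_t-u_t\|^2+2\eta_t[\Phi_t]_+\le(1+\delta_t)\|y_{t-1}-u_{t-1}\|^2+\big(\delta_t+\delta_t^2+L_f\eta_t^3\big)\|p\|^2+e_t(u_t).$$

The $\delta_t$'s are summable, and $u_t\to x^*$. Hence (F1) and (F2) give (14). The rest of Section A.3 applies unchanged. ∎

### A.6 Proof of Corollary 1

Sections A.2 and A.3 use only (P1), (P2), and (9) for large $t$. They allow $\Phi$ to take the value $+\infty$. In the three cases, let $\Phi(x,\eta)$ be the following functions, minus the optimal value:

$$\min_d\Big(r_1(x+d)+\frac{\|d\|^2}{2\eta}\Big)+h(x),\qquad (f+g_{\kappa\eta}+h)(x),\qquad(f+h)(x)+\frac{\|Ax\|^2}{2\eta}.$$

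At $\eta=0$, use the limit as $\eta\downarrow0$. Each function is jointly convex and lower semicontinuous. Property (P2) holds with $V$ equal to $L_{r_1}^2/2$, $\kappa\max_{v\in\Omega}\|v\|^2/2$ and $\|\pi\|^2/2$, respectively, where $\pi$ is a Lagrange multiplier.

Each iteration is a proximal gradient step on $\Phi(\cdot,\eta_t)$, with nonsmooth part $h$. The gradients of the smooth parts have Lipschitz constants at most

$$\frac1{\eta_t},\qquad L_f+\frac{\|A\|^2}{\kappa\eta_t},\qquad L_f+\frac{\|A\|^2}{\eta_t}.$$

For large $t$, these are at most $1/\eta_t$. The proof of Lemma 3 then gives (9). ∎

### A.7 Sufficiency in Theorem 4

Let $c_t=(t+2)\eta_t$ and $\bar c=\sup_tc_t<\infty$. Since $c_t$ is eventually monotone and bounded,

$$\sum_t[c_t/c_{t-1}-1]_+<\infty,\qquad\sum_t[c_{t-1}-c_t]_+<\infty. \tag{16}$$

For $x^*\in X^*$, put

$$R_t=(t+2)\Phi_t\ge-V\bar c,\qquad B_t=\|z_t-x^*\|^2+\|z_t-y_t\|^2,\qquad u_t=\frac{(t+1)y_{t-1}+x^*}{t+2}.$$

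The pair $(u_t,c_{t-1}/(t+2))$ is a convex combination of $(y_{t-1},\eta_{t-1})$ and $(x^*,0)$. As $\eta_t=c_t/(t+2)$, (P1) and (P3) give

$$(t+2)\Phi(u_t,\eta_t)\le R_{t-1}+V[c_{t-1}-c_t]_+. \tag{17}$$

From Figure 1,

$$(t+2)(x_t-u_t)=2z_{t-1}-y_{t-1}-x^*,\qquad(t+2)(y_t-u_t)=2z_t-y_{t-1}-x^*.$$

For large $t$, apply (9) with $u=u_t$ and multiply by $(t+2)^2/2$. Use (17), the identity

$$\tfrac12\|2z-y-x^*\|^2=\|z-x^*\|^2+\|z-y\|^2-\tfrac12\|y-x^*\|^2$$

with $y=y_{t-1}$, and the fact that $\|z_t-y_t\|=(1-\alpha_t)\|z_t-y_{t-1}\|$. The result is

$$B_t+c_tR_t\le B_{t-1}+c_tR_{t-1}+V\bar c\,[c_{t-1}-c_t]_++\tfrac12(t+2)^2e_t(u_t).$$

Hence the potential $E_t=B_t+c_t(R_t+V\bar c)\ge B_t$ satisfies

$$\mathbb E[E_t\mid\mathcal F_{t-1}]\le\max\{1,c_t/c_{t-1}\}E_{t-1}+V\bar c\,[c_{t-1}-c_t]_++c_t^2\sigma_t^2.$$

By (6), (16) and (F1), $E_t$ converges almost surely. It follows that $\{z_t\}$ and $\{y_t\}$ are bounded, and that

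$$\phi(y_t)-\phi^*\le\Phi_t+V\eta_t\le\frac{E_t}{(t+2)^2\eta_t}\to0.$$

Thus every cluster point of $\{y_t\}$ lies in $X^*$.

Only the term $\|z_t-x^*\|^2$ of $E_t$ depends on $x^*$, so $\Pi z_t$ converges by (F2). By (3), $\Pi y_t$ converges to the same limit. All cluster points of $\{y_t\}$ therefore coincide. ∎
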